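# Statistical Inference for Temporal Difference Learning with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for confidence regions based on averaged Temporal Difference (TD) learning assume that the covariance of the TD noise is invertible. In a tabular problem, a single deterministic state violates this assumption. We determine what happens without it, for independent samples and stepsizes $\eta_0t^{-\alpha}$.

(i) We prove a Berry–Esseen bound over convex sets of order $(T\lambda_{\min})^{-1/2}$, where $\lambda_{\min}$ is the smallest eigenvalue of the exact covariance of the rescaled error. It requires no nondegeneracy of the noise.

(ii) We compute this covariance in relative error and find three Gaussian scales. They give approximation rates $T^{-1/2}$, $T^{-\alpha/2}$ and $T^{-(1-\alpha)/2}$. A two-state example shows that the second rate cannot be improved.

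(iii) We show that the coverage of the usual plug-in confidence ellipsoid can tend to zero, and that solving one Lyapunov equation repairs it. The repaired ellipsoid is asymptotically exact for every tabular problem with a positive discount factor and nonzero noise. Under Kalman's controllability condition and with $\alpha=2/3$, its coverage error is $O(T^{-1/3})$, uniformly over singular and nearly singular noise.

## 1 Introduction

A confidence ellipsoid asks more of a central limit theorem than weak convergence provides. The ellipsoid is thin wherever the estimated variance is small, so the Gaussian approximation must be accurate on the scale of the thinnest direction. When the limiting covariance is invertible, all directions share one scale. When it is singular, Wald statistics depend on lower-order terms (Andrews, 1987), and for an iterative estimator those terms are produced by the algorithm itself.

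We study this issue for TD learning (Sutton, 1988) with Polyak–Ruppert averaging (Polyak and Juditsky, 1992). Samsonov et al. (2024) obtained a Berry–Esseen rate of $T^{-1/4}$, up to logarithms, for this estimator. Wu, Li, Wei and Rinaldo (2024) improved it to $T^{-1/3}$ and built confidence regions from an online plug-in covariance estimator. Butyrin et al. (2025) obtained the same exponent for general linear stochastic approximation, and Cai, Yang and Zhang (2026) studied the dependence on the dimension. Most recently, Butyrin et al. (2026) bounded the convex distance to the Gaussian limit by $O(T^{\alpha-1})$.

Guarantees of this kind need the noise covariance $\Gamma$ to be invertible. Those of Wu et al., for example, involve $\|\Gamma^{-1}\|$. For tabular TD,

$$\Gamma=\operatorname{diag}\big(\mu(s)\operatorname{Var}[\,r+\gamma V(s')\mid s\,]\big).\tag{1}$$

One state with a deterministic reward and successor therefore makes $\Gamma$ singular. This leads to our question: *what is the law of averaged TD in the directions that the noise misses, and do its confidence ellipsoids remain valid?* We make the following contributions.

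1. *A Berry–Esseen bound without nondegeneracy.* The averaged iterates obey the same bound as a sum of bounded independent vectors with the same covariance. The constant does not depend on how close $\Gamma$ is to being singular (Theorem 3.1).

2. *Three Gaussian scales.* Besides the classical term, the covariance contains a term left by the last iterations and a term due to multiplicative noise. Each can dominate in some directions (Theorem 3.2 and Table 1). When the second dominates, the distance to every Gaussian law can be of order $T^{-\alpha/2}$ (Theorem 3.5).

3. *Failure of plug-in ellipsoids.* Their coverage tends to zero in every tabular problem with $\gamma>0$ that has both a noisy and a noiseless state (Theorem 3.7).

4. *Valid inference at the same cost.* We give an online covariance estimator that is accurate on all three scales, and a two-sided finite-sample bound on the coverage error of its ellipsoid (Theorems 3.6 and 3.8).

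| Regime | Condition | Smallest standard deviation of $\bar\theta_T$ | Berry–Esseen bound | Our coverage error, $\alpha=2/3$ |
|---|---|---|---|---|
| I | $\Gamma\succ0$ | $T^{-1/2}$ | $T^{-1/2}$ | $O(T^{-1/3})$ |
| II | $\Gamma$ singular, $S\succ0$ | $T^{-1+\alpha/2}$ | $T^{-\alpha/2}$ | $O(T^{-1/3})$ |
| III | $S$ singular, $S+M\succ0$ | $T^{-(1+\alpha)/2}$ | $T^{-(1-\alpha)/2}$ | $O(T^{-1/6})$ |

*Table 1. The matrices $S$ and $M$ are defined in (3). The works cited above concern regime I.*

**The i.i.d. condition.** We use the independent sampling model of Wu et al. (2024). Our results are nonasymptotic, but we do not track how the constants depend on the dimension.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For $B\succeq0$, let $|v|_B=(v^\top Bv)^{1/2}$. The convex distance is $d_{\mathsf C}(X,Y)=\sup_{\mathcal K}|\mathbb P(X\in\mathcal K)-\mathbb P(Y\in\mathcal K)|$, where $\mathcal K$ ranges over convex Borel sets. The constants $C,c>0$ depend only on $d$, $\alpha$, $\eta_0$, an upper bound on $|\theta_0|$, and a lower bound on the number $\lambda$ defined below. In moment bounds they may also depend on the exponents.

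## 2 Background

**Policy evaluation.** Fix a policy in a finite Markov decision process (MDP) with rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Let $P$ be the induced transition matrix, $\mu$ its stationary distribution, assumed unique, and $V$ the value function. The features $\phi(s)\in\mathbb R^d$ satisfy $|\phi(s)|\le1$ and $\lambda_0:=\lambda_{\min}(\mathbb E_\mu\phi\phi^\top)>0$. The *tabular* case is $\phi(s)=e_s$.

**Samples.** We observe independent tuples $z_t=(s_t,r_t,s_t')$. Here $s_t\sim\mu$, and $(r_t,s_t')$ results from one step of the policy. Put

$$A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_t')\big)^\top,\qquad b_t=r_t\phi(s_t),\qquad A=\mathbb EA_t,\qquad b=\mathbb Eb_t .$$

The target is $\theta^\star=A^{-1}b$. We have $\|A_t\|\le2$. By stationarity and Cauchy–Schwarz, $x^\top Ax\ge\lambda|x|^2$ with $\lambda=(1-\gamma)\lambda_0$. Hence the noise $\varepsilon_t=A_t\theta^\star-b_t$ is centered and bounded by $1+2/\lambda$. Write $\Gamma=\mathbb E\varepsilon_t\varepsilon_t^\top$ and $\tilde A_t=A_t-A$.

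**TD learning with Polyak–Ruppert averaging.** Let $\theta_0$ be deterministic, and let $\eta_t=\eta_0t^{-\alpha}$ with any $\eta_0>0$ and $\alpha\in(1/2,1)$. The algorithm is

$$u_t=A_t\theta_{t-1}-b_t,\qquad\theta_t=\theta_{t-1}-\eta_tu_t,\qquad\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t.\tag{2}$$

We write $\Delta_t=\theta_t-\theta^\star$ and $\bar\Delta_T=\bar\theta_T-\theta^\star$. All results below refer to this setting.

## 3 Results

The classical limit theorem states that $\sqrt T\bar\Delta_T\Rightarrow\mathcal N(0,\Lambda^\star)$, where $\Lambda^\star=A^{-1}\Gamma A^{-\top}$. When $\Gamma$ is singular, this limit is supported on a subspace and does not describe the thickness of the law around it. We therefore work with the exact covariance $\Lambda_T=\operatorname{Cov}(\sqrt T\bar\Delta_T)$.

### 3.1 A Berry–Esseen bound without nondegeneracy

**Theorem 3.1.** *For every $T$ such that $\Lambda_T\succ0$,*

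$$d_{\mathsf C}\big(\sqrt T\bar\Delta_T,\ \mathcal N(0,\Lambda_T)\big)\le\frac{C}{\sqrt{T\,\lambda_{\min}(\Lambda_T)}}.$$

**On the proof.** Wu et al. (2024) apply the theorem of Shao and Zhang (2022) to a linear statistic plus a small remainder. That route is closed here, because in regime III the remainder is the leading term in some directions. We apply Stein's method to the whole statistic, using leave-one-out differences in the manner of Chatterjee (2008) and Kasprzak and Peccati (2023). The treatment of convex sets follows Götze (1991) and Schulte and Yukich (2019). The main new step is a conditional comparison of moments (Lemma B.3), which holds uniformly over all noise distributions allowed in Section 2.

### 3.2 The finite-sample covariance

Let $\mathcal L(B)=\int_0^\infty e^{-uA}Be^{-uA^\top}du$. This is the solution $X$ of $AX+XA^\top=B$. Define

$$S=\mathcal L(\Gamma),\qquad M=\mathbb E\big[\tilde A_tS\tilde A_t^\top\big],\qquad\Omega_T=\Gamma+\tau_TS+\bar\eta_TM,\tag{3}$$

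where $\tau_T=1/(T\eta_T)\asymp T^{\alpha-1}$ and $\bar\eta_T=T^{-1}\sum_{t=1}^T\eta_t\asymp T^{-\alpha}$.

The matrix $S$ is a controllability Gramian (Kalman, 1960). It is invertible exactly when the ranges of $\Gamma,A\Gamma,\dots,A^{d-1}\Gamma$ span $\mathbb R^d$. This can happen even if $\Gamma$ has rank one.

**Theorem 3.2.** *For all $T\ge1$ and $v\in\mathbb R^d$,*

$$\Big||v|_{A\Lambda_TA^\top}-|v|_{\Omega_T}\Big|\le CT^{\alpha-1}|v|_{\Omega_T}+\frac{C|v|}{\sqrt T}.$$

Put $\beta_T=(T\lambda_{\min}(\Omega_T))^{-1/2}\in(0,\infty]$.

**Corollary 3.3.** *We have $d_{\mathsf C}(\sqrt T\bar\Delta_T,\mathcal N(0,\Lambda_T))\le C\beta_T$, and*

$$d_{\mathsf C}\big(\sqrt T\bar\Delta_T,\ \mathcal N(0,A^{-1}\Omega_TA^{-\top})\big)\le C(\beta_T+T^{\alpha-1}).$$

Since $\ker S\subseteq\ker\Gamma$ and $1\gg\tau_T\gg\bar\eta_T$, the eigenvalue $\lambda_{\min}(\Omega_T)$ has order $1$, $T^{\alpha-1}$ and $T^{-\alpha}$ in the three regimes of Table 1. If $S+M$ is singular, then some linear functional of $\bar\Delta_T$ is $O_P(1/T)$, which is the size of the effect of one sample. We claim no Gaussian approximation in that case. For tabular problems it occurs only in trivial situations.

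**Proposition 3.4.** *In the tabular case with $\gamma>0$ and $\Gamma\neq0$, every diagonal entry of $S$ is positive and $S+M\succ0$.*

The slower rate in regime II cannot be avoided.

**Theorem 3.5.** *For the two-state MDP of Section 4,*

$$\liminf_{T\to\infty}\ T^{\alpha/2}\inf_Gd_{\mathsf C}\big(\sqrt T\bar\Delta_T,G\big)>0,$$

*where $G$ ranges over all Gaussian laws, with any mean and covariance.*

**Comparison with Wu et al. (2024) and Mou et al. (2020).** The matrix $\tau_TA^{-1}SA^{-\top}$ is the term $T^{\alpha-1}X(\Lambda^\star)$ in the covariance expansion of Wu et al., who treat it as an error. The term containing $M$ is the decreasing-stepsize counterpart of the correction found by Mou et al. for constant stepsizes. Theorem 3.2 controls the remainder relative to the variance in each direction. An expansion in operator norm cannot do this uniformly. The results of Wu et al. are not contradicted, since their bounds are infinite when $\Gamma$ is singular.

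**Comparison with Butyrin et al. (2026).** In regime I we have $\|\Omega_T-\Gamma\|\le CT^{\alpha-1}$, so Corollary 3.3 recovers their rate for $\alpha>1/2$. Their theorem shows that the term $T^{-\alpha/2}$ in the bound of Wu et al. is unnecessary for a fixed nondegenerate problem. Corollary 3.3 and Theorem 3.5 show that $T^{-\alpha/2}$ is the exact worst-case rate of Gaussian approximation once a lower bound on $\Gamma$ is replaced by a sufficiently small lower bound on $S$.

### 3.3 Online estimation of the covariance

While running (2), maintain

$$\bar A_T=\frac1T\sum_{t=1}^TA_t,\qquad\hat\Gamma_T=\frac1T\sum_{t=1}^Tu_tu_t^\top.$$

These are the plug-in quantities of Chen et al. (2020). When a confidence region is needed, compute

$$\hat\Omega_T=\hat\Gamma_T+\frac{\hat S_T}{T\eta_T},\qquad\text{where}\qquad\bar A_T\hat S_T+\hat S_T\bar A_T^\top=\hat\Gamma_T.\tag{4}$$

Set $\hat S_T=0$ if some eigenvalue of $\bar A_T$ has nonpositive real part. The procedure uses $O(Td^2+d^3)$ time and $O(d^2)$ memory. It does not need to know the horizon, the rank of $\Gamma$, or the regime.

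Put $\kappa_T=\beta_T+T^{\alpha-1}+T^{1-2\alpha}$.

**Theorem 3.6.** *If $x\ge1$ and $x\kappa_T\le c$, then with probability at least $1-x^{-2}$,*

$$\big\|\Omega_T^{-1/2}\hat\Omega_T\Omega_T^{-1/2}-I\big\|\le Cx\kappa_T.$$

**Comparison with Wu et al. (2024).** Their estimator of $\Gamma$ is

$$\hat\Gamma_T^{\rm av}=\sum_{t=1}^T\frac{2t}{T(T+1)}(A_t\bar\theta_t-b_t)(A_t\bar\theta_t-b_t)^\top .$$

It evaluates the residuals at the running average, which removes most of the effect of the fluctuations of $\theta_t$. We keep that effect on purpose, because it supplies the term $\bar\eta_TM$ in (3).

### 3.4 Statistical inference

Fix $\delta\in(0,1)$, and let $q$ be the $1-\delta$ quantile of $\chi^2_d$. For $B\succeq0$ define

$$\mathcal E(B)=\Big\{\theta:\ T\big(v^\top\bar A_T(\bar\theta_T-\theta)\big)^2\le q\,v^\top Bv\ \text{ for all }v\Big\}.$$

When the inverses exist, this is the Wald ellipsoid for the covariance estimate $\bar A_T^{-1}B\bar A_T^{-\top}/T$.

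**Theorem 3.7.** *Suppose that $\Gamma v=0$ and $v^\top Sv>0$ for some $v$. Then, as $T\to\infty$,*

$$\mathbb P\big(\theta^\star\in\mathcal E(\hat\Gamma_T^{\rm av})\big)\to0,\qquad\mathbb P\big(\theta^\star\in\mathcal E(\hat\Gamma_T)\big)\to0,\qquad d_{\mathsf C}\big(\sqrt T\bar\Delta_T,\mathcal N(0,\Lambda^\star)\big)\to1.$$

The hypothesis holds throughout regime II. By (1) and Proposition 3.4, it also holds in every tabular problem with $\gamma>0$ that has both a noisy and a noiseless state. The failure concerns regions that follow the shape of the estimated covariance. We make no such claim about boxes with a common radius.

**Theorem 3.8.** *For every $T$, with a constant that also depends on $\delta$,*

$$\Big|\mathbb P\big(\theta^\star\in\mathcal E(\hat\Omega_T)\big)-(1-\delta)\Big|\le C\big(\beta_T+T^{\alpha-1}+T^{1-2\alpha}\big).$$

Thus $\mathcal E(\hat\Omega_T)$ is asymptotically exact in all three regimes. By Proposition 3.4, this includes every tabular problem with $\gamma>0$ and $\Gamma\ne0$.

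If $S\succeq\sigma_0I$, then $\beta_T\le(\eta_T/\sigma_0)^{1/2}$. At $\alpha=2/3$ all three terms are then $O(T^{-1/3})$. This is the rate that Wu et al. obtain, now two-sided and free of $\|\Gamma^{-1}\|$. In regime I we have $\hat\Omega_T\to\Gamma$ in probability, so the correction does not change the first-order size of the region.

## 4 Examples

The following examples are tabular, with any $\gamma\in(0,1)$.

**Two states.** The chain alternates between states 1 and 2. At state 1 a randomized action pays a Bernoulli$(1/4)$ reward, and state 2 pays nothing. Then $A=\frac12\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}$, and $\Gamma$ is a positive multiple of $e_1e_1^\top$. Since $e_1$ and $Ae_1$ are linearly independent, this is regime II. The true values satisfy $V(2)=\gamma V(1)$. Averaged TD violates this relation by about $T^{-1+\alpha/2}$, which is more than either plug-in ellipsoid allows.

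**A rare reward.** Now let state 2 pay a unit reward with probability $1/T$. Then $\Gamma\succ0$, but the second coordinate of $-\sum_{t\le T}\varepsilon_t$ converges to a centered Poisson law. The classical linear term is therefore far from every Gaussian in convex distance. However, $A$ is unchanged and $S$ has only increased. So averaged TD is still within $CT^{-\alpha/2}$ of a Gaussian, and Theorem 3.8 still applies with $\beta_T\le CT^{-\alpha/2}$.

**Twin states.** State 1 has a noisy reward and moves to state 2 or 3 with equal probability. Both of these pay nothing and return to state 1. The vector $v=e_2-e_3$ satisfies $\Gamma v=0$ and $A^\top v=v/4$, so $Sv=0$. By Proposition 3.4 this is regime III.

## 5 Discussion

Invertibility of $\Gamma$ cannot be dropped from the theory of plug-in ellipsoids, but it is not needed for Gaussian inference. Except for Proposition 3.4 and Theorem 3.5, the proofs use only that the pairs $(A_t,b_t)$ are i.i.d. and bounded and that $x^\top Ax\ge\lambda|x|^2$. They apply to any linear stochastic approximation with these properties.

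We have not shown that the rate in regime III or the coverage rate of Theorem 3.8 is optimal. Explicit dependence on $d$ and Markovian sampling also remain open.

# Supplementary Materials

## A Preliminaries

### A.1 Standard inequalities

For a function $\Psi$ of the samples, $\Psi^{(k)}$ denotes its value after $z_k$ is replaced by an independent copy. We use three classical inequalities, for $p\ge2$.

- *Burkholder.* For forward or backward martingale differences, $\|\sum X_t\|_p\le C(\sum\|X_t\|_p^2)^{1/2}$.
- *Rosenthal.* For independent centered vectors with $|X_t|\le x$, we have $\|\sum X_t\|_p\le C(\|\sum X_t\|_2+x)$.
- *Efron–Stein.* $\|\Psi-\mathbb E\Psi\|_2^2\le\frac12\sum_k\|\Psi-\Psi^{(k)}\|_2^2$.

Let $Z$ be standard Gaussian in $\mathbb R^n$, where $n\le d$. We also use the following facts.

- *Gaussian shells* (Ball, 1993). For convex $\mathcal K$, we have $\mathbb P(\operatorname{dist}(Z,\partial\mathcal K)\le x)\le Cx$.
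- *Smoothing* (Götze, 1991; Schulte and Yukich, 2019). If $W$ is independent of $Z$ and $0<\sigma\le1/2$, then $d_{\mathsf C}(W,Z)\le\frac43d_{\mathsf C}(\sqrt{1-\sigma^2}\,W+\sigma Z,Z)+C\sigma$.
- *Gaussian comparison* (Devroye et al., 2018). The total variation distance between $\mathcal N(m,B)$ and $\mathcal N(0,I)$ is at most $C(|m|+\|B-I\|)$.

### A.2 Stepsizes and moments

For $0\le k\le t$, let $m_{k,t}=\sum_{j=k+1}^t\eta_j$ and $\rho_{k,t}=\rho_{t,k}=e^{-\lambda m_{k,t}/2}$. For $k\ge1$, comparison with an integral gives $(t/k)^{1-\alpha}\le1+C\tau_km_{k,t}$. Since $\tau_k=\tau_t(t/k)^{1-\alpha}$, it follows that

$$t/k-1\le C\tau_t(1+m_{k,t})^C.\tag{5}$$

Any power of $t/k$ is therefore absorbed by a small power of $\rho_{k,t}$. Comparing with Riemann sums of an exponential, we get, for all fixed $p\in\mathbb R$ and $a>0$,

$$\sum_{k\ge1}\eta_k^{1+p}\rho_{k,t}^a\le C\eta_t^p,\qquad\eta_k\rho_{k,t}\le C\eta_t,\qquad\rho_{0,t}\le C\eta_t^p.\tag{6}$$

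We also use $\sum_t\eta_t^2\le C$ and $\eta_t\le C\tau_t$, both of which follow from $\alpha>1/2$.

Put $\zeta_t=\varepsilon_t+\tilde A_t\Delta_{t-1}$. The error satisfies

$$\Delta_t=(I-\eta_tA_t)\Delta_{t-1}-\eta_t\varepsilon_t=(I-\eta_tA)\Delta_{t-1}-\eta_t\zeta_t.$$

Let $\Pi_{k,t}=(I-\eta_tA_t)\cdots(I-\eta_{k+1}A_{k+1})$ and $\bar\Pi_{k,t}=\mathbb E\Pi_{k,t}$. Following Aguech et al. (2000), we isolate the linear part $J_t=-\sum_{k=1}^t\eta_k\bar\Pi_{k,t}\varepsilon_k$ of $\Delta_t$.

**Lemma A.1.** *For $p\ge2$ and $0\le k\le t$,*

$$\|\Pi_{k,t}\|_p\le C\rho_{k,t},\qquad\|\Pi_{k,t}-\bar\Pi_{k,t}\|_p\le C\sqrt{\eta_k\rho_{k,t}},$$

$$\|\Delta_t\|_p+\|J_t\|_p\le C\sqrt{\eta_t},\qquad\|\Delta_t-J_t\|_p\le C\eta_t.$$

*Proof.* Taylor's formula gives $\mathbb E|(I-\eta_tA_t)x|^p\le(1-p\lambda\eta_t+C\eta_t^2)|x|^p$. Iterating proves the first bound. For the others, apply Burkholder's inequality and (6) to $J_t$ and to

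$$\Pi_{k,t}-\bar\Pi_{k,t}=-\sum_{j=k+1}^t\eta_j\bar\Pi_{j,t}\tilde A_j\Pi_{k,j-1},\qquad\Delta_t=\Pi_{0,t}\Delta_0-\sum_{j=1}^t\eta_j\Pi_{j,t}\varepsilon_j,$$

$$\Delta_t-J_t=\bar\Pi_{0,t}\Delta_0-\sum_{j=1}^t\eta_j\bar\Pi_{j,t}\tilde A_j\Delta_{j-1}.$$

The first sum has norm at most $C\rho_{k,t}(\eta_km_{k,t})^{1/2}$. The second is a backward martingale. ∎

Unrolling and summing the recursion gives the decomposition used by Wu et al. (2024):

$$T\bar\Delta_T=\sum_{t=1}^T\bar\Pi_{0,t}\Delta_0-\sum_{t=1}^TQ_t\zeta_t,\qquad Q_t=\eta_t\sum_{j=t}^T\bar\Pi_{t,j}.\tag{7}$$

By (6), $\|Q_t\|\le C$, and the first sum is deterministic and bounded by $C$. In particular $\|\bar\Delta_T\|_2\le C/\sqrt T$.

### A.3 Bounds relative to the Gramian

Let $\mathcal D=\{x\in\mathbb C:\operatorname{Re}x\ge\lambda/2,\ |x|\le3\}$. The eigenvalues of $A$ lie in $\mathcal D$, at distance at least $c$ from its boundary. For $F$ analytic near $\mathcal D^2$, define

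$$F[\Gamma]=\frac1{(2\pi i)^2}\oint_{\partial\mathcal D}\oint_{\partial\mathcal D}F(x,y)\,(x-A)^{-1}\Gamma(y-A^\top)^{-1}\,dx\,dy.$$

If $F=f(x)g(y)$, this equals $f(A)\Gamma g(A)^\top$. If $F=1/(x+y)=\int_0^\infty e^{-ux}e^{-uy}du$, it equals $S$.

**Lemma A.2.** *We have $|v^\top F[\Gamma]v|\le C\sup_{\mathcal D^2}|F|\cdot v^\top Sv$. In particular, each of $\Gamma$, $ASA^\top$, $A^{-1}SA^{-\top}$ and $\mathcal L(S)$ is $\preceq CS$.*

*Proof.* Let $f(u)=\Gamma^{1/2}e^{-uA^\top}v$, so that $v^\top Sv=\int_0^\infty|f|^2$. By Cayley–Hamilton, each coordinate of $f$ solves a monic linear differential equation of order $d$ whose coefficients are bounded by $C$. A solution with nonzero initial data cannot vanish on $[0,1]$. Compactness of the set of coefficients and unit initial data therefore gives

$$\sum_{j<d}|\Gamma^{1/2}(A^\top)^jv|^2=\sum_{j<d}|f^{(j)}(0)|^2\le C\int_0^1|f|^2\le Cv^\top Sv.$$

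On $\partial\mathcal D$ the characteristic polynomial of $A$ is bounded away from zero. Cayley–Hamilton then writes $(x-A)^{-1}$ as a combination of $I,\dots,A^{d-1}$ with coefficients bounded by $C$. Hence $|\Gamma^{1/2}(x-A^\top)^{-1}v|\le C|v|_S$, which proves the first claim. For the examples, take $F$ equal to $1$, $xy/(x+y)$, $1/(xy(x+y))$ and $(x+y)^{-2}$. ∎

**Lemma A.3.** *Let $D_t=AQ_t-I$ and $\Xi_t=\mathbb EJ_tJ_t^\top$. With sums over $1\le t\le T$:*

1. *$\|\sum_tD_t\|\le C$ and $\|D_t+\bar\Pi_{t,T+1}\|\le C\tau_t$;*
2. *$\pm\big(T^{-1}\sum_tD_t\Gamma D_t^\top-\tau_TS\big)\preceq C\tau_T^2S$;*
3. *$\pm\big(T^{-1}\sum_t\Xi_{t-1}-\bar\eta_TS\big)\preceq CT^{-1}\log(2T)\,S$.*

*Proof.* Since $\eta_tA\bar\Pi_{t,j}=\bar\Pi_{t,j}-\bar\Pi_{t-1,j}$, we have $\sum_tD_t=-\sum_j\bar\Pi_{0,j}$, which is bounded.

Let $\pi_{k,t}(x)=\prod_{j=k+1}^t(1-\eta_jx)$. On $\mathcal D$ we have $|1-\eta x|^2\le1-\lambda\eta+9\eta^2$, so $|\pi_{k,t}|\le C\rho_{k,t}$. Telescoping $x\eta_{j+1}\pi_{t,j}=\pi_{t,j}-\pi_{t,j+1}$ shows that $D_t=d_t(A)$, where

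$$d_t(x)=-\pi_{t,T+1}(x)+x\sum_{j=t}^T(\eta_t-\eta_{j+1})\pi_{t,j}(x).$$

By (5) and (6), the last term is $O(\tau_t)$, both on $\mathcal D$ and with $A$ in place of $x$. This proves part 1.

Next fix $t$ and put $p_k=\pi_{k,t}(x)\pi_{k,t}(y)$. Summing $p_k-p_{k-1}=(\eta_k(x+y)-\eta_k^2xy)p_k$ gives $\sum_{k\le t}\eta_kp_k=(x+y)^{-1}+O(\eta_t)$. By (5), inserting a factor $(\eta_k/\eta_t)^{\pm1}$ changes this sum by $O(\tau_t)$. Thus, uniformly on $\mathcal D^2$,

$$\sum_{k=1}^t\eta_k^{\,j}p_k=\eta_t^{\,j-1}\Big(\frac1{x+y}+O(\tau_t)\Big),\qquad j\in\{0,2\}.$$

With $j=2$, Lemma A.2 gives $\pm(\Xi_t-\eta_tS)\preceq CS/t$. Summing proves part 3. With $j=0$, applied at time $T+1$,

$$\sum_td_t(x)d_t(y)=\frac1{\eta_T(x+y)}+O\Big(\frac{\tau_T}{\eta_T}+\sum_t\tau_t\rho_{t,T}+\sum_t\tau_t^2\Big).$$

The error is $O(T\tau_T^2)$, and Lemma A.2 gives part 2. ∎

## B Proof of main results

### B.1 Proof of Theorem 3.1

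We prove a statement for general weights.

**Proposition B.1.** *Let $B_1,\dots,B_T$ be deterministic $n\times d$ matrices, with $n\le d$ and $\|B_t\|\le\beta$. If $W=\sum_tB_t\zeta_t$ has covariance $I$, then $d_{\mathsf C}(W,Z)\le C\beta$.*

To deduce the theorem, take $B_t=-(T\Lambda_T)^{-1/2}Q_t$ and $\beta=C(T\lambda_{\min}(\Lambda_T))^{-1/2}$. By (7),

$$\Lambda_T^{-1/2}\sqrt T\bar\Delta_T=W+m,\qquad m\text{ deterministic},\quad|m|\le C\beta.\tag{8}$$

Gaussian comparison removes $m$, and $d_{\mathsf C}$ is invariant under invertible linear maps.

We now prove the proposition. We may assume that $\beta\le c$.

**Step 1: a leave-one-out identity.** Replace $(A_t,b_t)$ by $(A,b)$ at a single time $t$. This sets $\zeta_t$ to zero and adds $\eta_t\tilde A_j\Pi_{t,j-1}\zeta_t$ to $\zeta_j$ for each $j>t$. So $W$ becomes $W-V_t$, where

$$V_t=(B_t-R_t)\zeta_t,\qquad R_t=\eta_t\sum_{j=t+1}^TB_j\tilde A_j\Pi_{t,j-1}.$$

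By construction, $W-V_t$ does not depend on $z_t$. The vector $U_t=B_t\zeta_t$ has mean zero given all the other samples. Hence, for every Lipschitz vector field $F$,

$$\mathbb E[W\cdot F(W)]=\sum_t\mathbb E\big[U_t\cdot(F(W)-F(W-V_t))\big].\tag{9}$$

Taking $F$ linear shows that $\mathbb E\sum_tU_tV_t^\top=I$.

**Step 2: concentration of the Taylor coefficients.** Write $\|X\|_{p,t}=\mathbb E[|X|^p\mid z_t]^{1/p}$ and $K_{kt}=\eta_{k\wedge t}\rho_{k,t}$. Call a sequence $(X_t)_{t\le T}$ of functions of the samples *$\beta$-regular* if there are functions $g_t=g_t(z_t)$ such that, for every $p\ge2$,

- (R1) $\|X_t\|_{p,t}\le Cg_t$, where $g_t\le C\beta$ and $\sum_t\mathbb Eg_t^2\le C$;
- (R2) $\|X_t-X_t^{(k)}\|_{p,t}\le C\beta K_{kt}$ for $k\ne t$.

**Lemma B.2.** *Let $(X_t)$ be $\beta$-regular. Suppose that $\psi(0)=0$ and $|\psi(x)-\psi(y)|\le C|x-y|(|x|+|y|)(1+|x|+|y|)^4$. Then $\Psi=\beta^2\sum_t\psi(X_t/\beta)$ satisfies*

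$$\mathbb E|\Psi|\le C,\qquad\sum_k\|\Psi-\Psi^{(k)}\|_2^2\le C\beta^2,\qquad\|\Psi-\mathbb E\Psi\|_2\le C\beta.$$

**Lemma B.3.** *The sequence $(U_t,V_t)$ is $\beta$-regular.*

Both lemmas are proved in Appendix C. We apply them to

$$\Psi_2=\sum_tU_t\otimes V_t,\qquad\Psi_3=\sum_tU_t\otimes V_t\otimes V_t,\qquad\Psi_4=\sum_t|U_t||V_t|^3(1+|V_t|/\beta)^2,$$

and obtain

$$\mathbb E\Psi_2=I,\qquad\mathbb E|\Psi_j|\le C\beta^{j-2},\qquad\|\Psi_j-\mathbb E\Psi_j\|_2\le C\beta^{j-1}.\tag{10}$$

**Step 3: smoothed indicators.** Put $\mathsf d=d_{\mathsf C}(W,Z)$, and fix a convex set $\mathcal K$ with nonempty boundary. For $0<\sigma<1$, let $a_\sigma=\sqrt{1-\sigma^2}$ and define

$$f_\sigma(w)=\mathbb P(a_\sigma w+\sigma Z\in\mathcal K),\qquad\omega_\sigma(w)=\big(1+\operatorname{dist}(a_\sigma w,\partial\mathcal K)/\sigma\big)^{-2}.$$

For $j\ge1$ we have $\nabla^jf_\sigma(w)=(a_\sigma/\sigma)^j\,\mathbb E[1_{\mathcal K}(a_\sigma w+\sigma Z)H_j(Z)]$, where the Hermite tensor $H_j(Z)$ has mean zero. The indicator is constant on $\{\sigma|Z|<\operatorname{dist}(a_\sigma w,\partial\mathcal K)\}$. Together with the triangle inequality, this gives

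$$|\nabla^jf_\sigma(w)|\le C(a_\sigma/\sigma)^j\omega_\sigma(w),\qquad\omega_\sigma(w+v)\le\omega_\sigma(w)(1+|v|/\sigma)^2.\tag{11}$$

We also have

$$\mathbb E\omega_\sigma(W)\le C(\sigma+\mathsf d),\qquad|\mathbb E\nabla^3f_\sigma(W)|\le Ca_\sigma^3(1+\mathsf d/\sigma^3).\tag{12}$$

The first bound is trivial for $\sigma>1/2$. For $\sigma\le1/2$, a shell around $\partial\mathcal K$ is a difference of two convex sets, so $\mathbb P(\operatorname{dist}(a_\sigma W,\partial\mathcal K)\le\sigma x)\le C\sigma x+2\mathsf d$. Integrate this against $2(1+x)^{-3}dx$.

For the second bound, condition on $Z$ in the formula for $\nabla^3f_\sigma$. Replacing $W$ by an independent standard Gaussian then costs at most $C(a_\sigma/\sigma)^3\mathsf d$. The resulting expectation is the third derivative at zero of $x\mapsto\mathbb P(a_\sigma x+Z\in\mathcal K)$, which is at most $Ca_\sigma^3$.

**Step 4: interpolation.** The Ornstein–Uhlenbeck equation reads $\partial_\sigma f_\sigma=\sigma a_\sigma^{-2}(\operatorname{Tr}\nabla^2f_\sigma-w\cdot\nabla f_\sigma)$. Moreover $f_\sigma\to\mathbb P(Z\in\mathcal K)$ as $\sigma\to1$. Apply (9) to $\nabla f_\sigma$ and expand around $W$. For $\sigma\ge\beta$, (11) gives

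$$\big|\mathbb E[\operatorname{Tr}\nabla^2f_\sigma(W)-W\cdot\nabla f_\sigma(W)]\big|\le\big|\mathbb E\langle\nabla^2f_\sigma(W),I-\Psi_2\rangle\big|+\big|\mathbb E\langle\nabla^3f_\sigma(W),\Psi_3\rangle\big|+\frac{Ca_\sigma^4}{\sigma^4}\mathbb E[\omega_\sigma(W)\Psi_4].$$

Use Cauchy–Schwarz and $\omega_\sigma^2\le\omega_\sigma$ in the first term. In the other two, split $\Psi_j$ into its mean and its fluctuation. By (10)–(12), the right side is at most

$$Ca_\sigma^2\Big[\frac{\beta\sqrt{\sigma+\mathsf d}}{\sigma^2}+\beta+\frac{\beta\mathsf d+\beta^2}{\sigma^3}+\frac{\beta^2(\sigma+\mathsf d)+\beta^3}{\sigma^4}\Big].$$

Integrate against $\sigma a_\sigma^{-2}d\sigma$ over $[L\beta,1]$, where $L\ge1$ and $L\beta\le1/2$. Take the supremum over $\mathcal K$ and apply the smoothing inequality. This yields

$$\mathsf d\le C_1\big(L\beta+\beta\sqrt{\mathsf d}\,\log(1/\beta)+\mathsf d/L\big),$$

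with $C_1\ge1$ independent of $L$. Choose $L=4C_1$. The middle term contributes at most $\mathsf d/4+C_1^2\beta^2\log^2(1/\beta)$. Hence $\mathsf d\le C\beta$. ∎

### B.2 Proof of Theorem 3.2 and Corollary 3.3

By (7), $\sqrt T|v|_{A\Lambda_TA^\top}$ is the $L^2$ norm of $\sum_tv^\top(I+D_t)\zeta_t$. This sum differs from

$$X=\sum_tv^\top(I+D_t)\varepsilon_t+\sum_tv^\top\tilde A_tJ_{t-1}$$

by the martingale $\sum_tv^\top\big[(I+D_t)\tilde A_t(\Delta_{t-1}-J_{t-1})+D_t\tilde A_tJ_{t-1}\big]$. By Lemmas A.1 and A.3, the variance of that martingale is at most

$$C|v|^2\sum_t\big(\eta_t^2+\eta_t\tau_t^2+\eta_t\rho_{t,T}^2\big)\le C|v|^2.$$

The two sums in $X$ are orthogonal, because $\mathbb EJ_{t-1}=0$. The map $B\mapsto\mathbb E\tilde A_tB\tilde A_t^\top$ preserves the order $\preceq$. Lemma A.3 therefore gives

$$\Big|\frac{\mathbb EX^2}T-|v|_{\Omega_T}^2\Big|\le C\Big(\frac{|v|^2}T+\tau_T^2|v|_S^2+\frac{\log2T}T|v|_M^2\Big).$$

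The second term is at most $\tau_T|v|^2_{\Omega_T}$. For the third,

$$\frac{\log2T}T|v|_M^2\le\frac{C\log2T}{\sqrt{T\bar\eta_T}}\cdot\frac{|v|}{\sqrt T}|v|_{\Omega_T}\le\frac{C|v|}{\sqrt T}|v|_{\Omega_T}.\tag{13}$$

Now take square roots. Use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ if $|v|_{\Omega_T}\ge|v|/\sqrt T$, and $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ otherwise. This proves Theorem 3.2.

For the corollary we may assume that $\beta_T\le c$. This forces $T$ to be large, since $\|\Omega_T\|\le C$. Put $H=\Omega_T^{-1/2}$. As $|v|/\sqrt T\le\beta_T|v|_{\Omega_T}$, the theorem gives

$$\|HA\Lambda_TA^\top H-I\|\le C(\beta_T+T^{\alpha-1}),\qquad\lambda_{\min}(\Lambda_T)\asymp\lambda_{\min}(\Omega_T).\tag{14}$$

Theorem 3.1 and Gaussian comparison complete the proof. ∎

### B.3 Proof of Proposition 3.4

The stationary distribution is unique and has full support, so $P$ is irreducible. We have $A=\operatorname{diag}(\mu)(I-\gamma P)$ with $\gamma>0$, so $e^{-uA}$ has positive entries for $u>0$. Since $\Gamma$ is diagonal and nonzero, $S_{ss}>0$ for every $s$.

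Suppose that $Sv=Mv=0$. Then $\Gamma v=0$, so $v$ vanishes at the noisy states. Since $v^\top Mv=0$, the vector

$$S^{1/2}A_t^\top v=v_{s_t}S^{1/2}(e_{s_t}-\gamma e_{s_t'})$$

is almost surely constant. It vanishes when $s_t$ is noisy, so the constant is zero. Averaging given $s_t=s$ yields $v_sS^{1/2}A^\top e_s=0$. By Lemma A.2, $S\preceq CASA^\top$, so $|S^{1/2}A^\top e_s|^2\ge cS_{ss}>0$. Hence $v=0$. ∎

### B.4 Proof of Theorem 3.5

In this example $A_t$ depends only on $s_t$, and $\varepsilon_t=-\xi_t1\{s_t=1\}e_1$. The $\xi_t$ are i.i.d. centered Bernoulli$(1/4)$ variables independent of the states, so $\mathbb E\xi_t^3\ne0$. It suffices to prove the lower bound for the Kolmogorov distance of

$$Y=\sqrt{\eta_T}\;Te_2^\top A\bar\Delta_T=y_0+\sum_tc_t\xi_t.$$

Here $y_0$ and the $c_t$ depend only on the states, $\|y_0\|_2\le C\sqrt{\eta_T}$, and

$$c_t=\sqrt{\eta_T}\,1\{s_t=1\}\,\eta_t\sum_{j=t}^Te_2^\top A\Pi_{t,j}e_1.$$

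By Lemma A.1 and part 1 of Lemma A.3, in every $L^p$,

$$c_t/\sqrt{\eta_T}=-1\{s_t=1\}(\bar\Pi_{t,T+1})_{21}+O(\tau_t+\sqrt{\eta_t}).$$

For $j\ge2$ we have $\eta_T\sum_t(\tau_t+\sqrt{\eta_t})^j\le C(\tau_T+T^{1-2\alpha})\to0$. With $u=(T-t)\eta_T$, the entry $(\bar\Pi_{t,T+1})_{21}$ is bounded by $Ce^{-\lambda u/2}$. It converges, locally uniformly in $u$, to $(e^{-uA})_{21}=e^{-u/2}\sinh(\gamma u/2)$. Riemann summation and the law of large numbers give, in $L^2$,

$$\eta_T^{1-j/2}\sum_tc_t^j\to I_j:=\frac{(-1)^j}2\int_0^\infty e^{-ju/2}\sinh^j(\gamma u/2)\,du\ne0,\qquad j=2,3,4.$$

Let $\hat\nu^2=\mathbb E\xi_1^2\sum_tc_t^2$ and $\nu^2=I_2\mathbb E\xi_1^2$. Take $f\in C_c^\infty(\mathbb R)$ and condition on the states. Replace the $\xi_t$ one at a time by Gaussians of the same variance, expanding to fourth order. Then apply the same replacement to the terms containing $f'''$. This gives

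$$\mathbb Ef(Y)=\mathbb Ef(y_0+\hat\nu Z)+\frac{\mathbb E\xi_1^3}6\,\mathbb E\Big[f'''(y_0+\hat\nu Z)\sum_tc_t^3\Big]+O\Big(\mathbb E\sum_tc_t^4+\mathbb E\Big(\sum_t|c_t|^3\Big)^2\Big).$$

The error is $O(\eta_T)$, since $(\sum|c_t|^3)^2\le\sum c_t^2\sum c_t^4$. In particular $Y\Rightarrow\mathcal N(0,\nu^2)$. If $f$ is odd, then $\mathbb Ef(\hat\nu Z)=0$, and so

$$\mathbb Ef(Y)=\mathbb Ey_0\cdot\mathbb Ef'(\nu Z)+\frac{I_3\mathbb E\xi_1^3}6\sqrt{\eta_T}\;\mathbb Ef'''(\nu Z)+o(\sqrt{\eta_T}).$$

Suppose that, along a subsequence, $Y$ is within Kolmogorov distance $o(\sqrt{\eta_T})$ of $\mathcal N(m_T,\nu_T^2)$. Then $m_T\to0$ and $\nu_T\to\nu$. For odd $f\in C_c^\infty$, integration by parts gives

$$\mathbb Ef(Y)=m_T\big(\mathbb Ef'(\nu Z)+o(1)\big)+o(\sqrt{\eta_T}).$$

An odd $f$ with $\mathbb Ef'(\nu Z)\neq0$ shows that $m_T=O(\sqrt{\eta_T})$. An odd $f$ with $\mathbb Ef'(\nu Z)=0\ne\mathbb Ef'''(\nu Z)$ then gives a contradiction. Such an $f$ exists because the first and third Hermite polynomials are odd and linearly independent. ∎

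### B.5 Proof of Theorem 3.6

Assume $\kappa_T\le c$, and let $H=\Omega_T^{-1/2}$, so that $\|H\|=\beta_T\sqrt T$.

**The mean of $\hat\Gamma_T$.** We have $u_t=\varepsilon_t+A_t\Delta_{t-1}$. Put $u_t'=\varepsilon_t+A_tJ_{t-1}$. Then $\|u_t-u_t'\|_{p,t}\le C\eta_t$, and

$$\mathbb Eu_t'u_t'^\top=\Gamma+\mathbb E\tilde A_t\Xi_{t-1}\tilde A_t^\top+A\Xi_{t-1}A^\top.$$

Let $|v|_{\Omega_T}=1$. By Lemmas A.2 and A.3 and (13),

$$\frac1T\sum_t\mathbb E(v^\top u_t')^2=v^\top(\Gamma+\bar\eta_TM)v+O(\beta_T+\bar\eta_T|v|_S^2).$$

Here $\bar\eta_T|v|_S^2\le\bar\eta_T/\tau_T\le CT^{1-2\alpha}$. Replacing $u_t'$ by $u_t$ changes the square root of the left side by at most $C\beta_T$. Therefore

$$\|H(\mathbb E\hat\Gamma_T-\Gamma-\bar\eta_TM)H\|\le C\kappa_T.$$

**Fluctuations.** The sequence $X_t=Hu_t/\sqrt T$ is $\beta_T$-regular. For (R1), take $g_t^2=\|Hu_t'\|_{2,t}^2/T+\beta_T^2\eta_t^2$. Rosenthal's inequality applies given $z_t$, because the summands of $J_{t-1}$ are bounded by $C\eta_t$. The computation of the mean gives $\sum_t\mathbb Eg_t^2\le C$. Property (R2) follows from (17) below.

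Define

$$N=|H(\hat\Gamma_T-\mathbb E\hat\Gamma_T)H|+\|H\|\,|\bar A_T-A|.$$

Lemma B.2, with $\psi(x)=xx^\top$, controls the first term. The second involves an average of bounded independent matrices. Together they give

$$\mathbb EN^2+\sum_k\mathbb E(N-N^{(k)})^2\le C\beta_T^2.\tag{15}$$

**The Lyapunov correction.** Put $h=\kappa_T+N$ and work on the event $\{h\le c\}$. There,

$$\pm(\hat\Gamma_T-\Gamma-\bar\eta_TM)\preceq Ch\,\Omega_T.$$

Apply the order-preserving map $\tau_T\mathcal L$. We have $\tau_T\bar\eta_T\mathcal L(M)\preceq CI/T\preceq C\beta_T^2\Omega_T$. With Lemma A.2, this also gives $\tau_T\mathcal L(\Omega_T)\preceq C\Omega_T$. Hence

$$\pm\tau_T\big(\mathcal L(\hat\Gamma_T)-S\big)\preceq Ch\,\Omega_T.$$

On the same event, $\|\hat\Gamma_T\|\le C$ and $\|\bar A_T-A\|\le\lambda/2$. Duhamel's formula gives $\|e^{-u\bar A_T}-e^{-uA}\|\le ue^{-\lambda u/2}\|\bar A_T-A\|$. By Minkowski's inequality in $L^2(du)$,

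$$\big||v|_{\hat S_T}-|v|_{\mathcal L(\hat\Gamma_T)}\big|\le C\|\bar A_T-A\|\,|v|\le CN|v|_{\Omega_T}.$$

Combining the last three displays,

$$\|H\hat\Omega_TH-I\|\le C(\kappa_T+N)\qquad\text{on }\{\kappa_T+N\le c\}.\tag{16}$$

The theorem follows from (15) and Chebyshev's inequality. ∎

### B.6 Proof of Theorem 3.7

Here the constants may depend on the MDP and on $v$. Let $Y=Tv^\top A\bar\Delta_T$. By Theorem 3.2, $\operatorname{Var}Y\ge cT^\alpha$ for large $T$. Proposition B.1 with $n=1$, applied to (7), gives

$$\mathbb P(|Y|\le x)\le C(1+x)T^{-\alpha/2}\qquad\text{for all }x\ge0.$$

The hyperplane $\{w:v^\top Aw=0\}$ has mass one under $\mathcal N(0,\Lambda^\star)$. Taking $x=0$ therefore proves the last claim.

Since $v^\top\varepsilon_t=0$ almost surely,

$$\mathbb Ev^\top\hat\Gamma_Tv\le\frac CT\sum_t\|\Delta_{t-1}\|_2^2\le CT^{-\alpha},\qquad\mathbb Ev^\top\hat\Gamma_T^{\rm av}v\le\frac C{T^2}\sum_tt\|\bar\Delta_t\|_2^2\le\frac CT.$$

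If $\theta^\star\in\mathcal E(B)$, then $|Y|\le(qTv^\top Bv)^{1/2}+T|v^\top(\bar A_T-A)\bar\Delta_T|$. For both choices of $B$, the right side is $O_P(T^{(1-\alpha)/2})=o_P(T^{\alpha/2})$. So the probability of this event tends to zero. ∎

### B.7 Proof of Theorem 3.8

The ellipsoid depends on the same data as its center. We handle this with a concentration inequality for shells of random width, following the approach of Chen and Shao (2007) and Shao and Zhang (2022).

**Lemma B.4.** *Let $W$ be as in Proposition B.1, and let $\beta\le\kappa\le c$. Suppose that $N\ge0$ is a function of the samples with $\mathbb EN\le\kappa$ and $\sum_k\mathbb E(N-N^{(k)})^2\le\kappa^2$. Then*

$$\mathbb P\big(\big||W|-\sqrt q\big|\le\kappa+N\big)\le C\kappa,$$

*where $C$ also depends on $q$.*

The proof is in Appendix C. To prove the theorem, assume $\kappa_T\le c$. Let $W$ be as in (8) and $N$ as in Appendix B.5. By (14), the scale $\beta$ of $W$ is at most $C\beta_T$. By (15), the event $\{\kappa_T+N\le c\}$ in (16) has probability at least $1-C\kappa_T$.

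On that event, $\theta^\star$ is covered exactly when $\sqrt T|\hat\Omega_T^{-1/2}\bar A_T\bar\Delta_T|\le\sqrt q$. Also $H\bar A_T=(I+G)HA$, where $G=H(\bar A_T-A)A^{-1}H^{-1}$ satisfies $\|G\|\le CN$. Using (16), (14) and (8), we get

$$\sqrt T|\hat\Omega_T^{-1/2}\bar A_T\bar\Delta_T|=\big(1+O(\kappa_T+N)\big)|W|+O(\beta_T).$$

Coverage therefore coincides with $\{|W|\le\sqrt q\}$ unless $\big||W|-\sqrt q\big|\le C(\kappa_T+N)$. Lemma B.4, applied to constant multiples of $\kappa_T$ and $N$, bounds the probability of this exception by $C\kappa_T$. Finally, Proposition B.1 gives $\mathbb P(|W|\le\sqrt q)=1-\delta+O(\beta_T)$. ∎

## C Proof of supportive lemmas

### C.1 Proof of Lemma B.2

Let $\psi_t=\beta^2\psi(X_t/\beta)$. By (R1), $\|\psi_t\|_{2,t}\le Cg_t^2$. This gives $\mathbb E|\Psi|\le C$ and $\|\psi_k-\psi_k^{(k)}\|_2\le C\beta\|g_k\|_2$.

For $t\ne k$, the vectors $X_t$ and $X_t^{(k)}$ have the same law given $z_t$. The conditional Hölder inequality, with (R1) and (R2), gives $\|\psi_t-\psi_t^{(k)}\|_{2,t}\le C\beta K_{kt}g_t$. Hence

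$$\|\Psi-\Psi^{(k)}\|_2\le C\beta\Big(\|g_k\|_2+\sum_tK_{kt}\|g_t\|_2\Big).$$

The matrix $K$ is symmetric, and its row sums are bounded by (6). So $\|K\|\le C$. Squaring and summing over $k$ proves the second claim, and Efron–Stein gives the third. ∎

### C.2 Proof of Lemma B.3

**Property (R1).** Let $\bar R_t=\eta_t\sum_{j>t}B_j\tilde A_j\bar\Pi_{t,j-1}$. Burkholder's inequality, Lemma A.1 and (6) give

$$\|R_t\|_p\le C\beta\sqrt{\eta_t},\qquad\|R_t-\bar R_t\|_p\le C\beta\eta_t.$$

For $k<j$, put $Y_{kj}=\eta_kB_j\tilde A_j\bar\Pi_{k,j-1}\varepsilon_k$. Then $B_t\tilde A_tJ_{t-1}=-\sum_{k<t}Y_{kt}$ and $\bar R_t\varepsilon_t=\sum_{j>t}Y_{tj}$. The variables $\Delta_{t-1}$, $J_{t-1}$, $R_t$ and $\bar R_t$ are independent of $z_t$. So, with errors measured in $\|\cdot\|_{p,t}$,

$$U_t=B_t\varepsilon_t-\sum_{k<t}Y_{kt}+O(\beta\eta_t),\qquad V_t=U_t-\sum_{j>t}Y_{tj}+O(\beta\eta_t).$$

Given $z_t$, each of these sums consists of independent centered vectors bounded by $C\beta\eta_t$. Rosenthal's inequality gives $\|U_t\|_{p,t}+\|V_t\|_{p,t}\le Cg_t$, where

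$$g_t^2=|B_t\varepsilon_t|^2+\sum_{k<t}\|Y_{kt}\|_{2,t}^2+\sum_{j>t}\|Y_{tj}\|_{2,t}^2+\beta^2\eta_t^2.$$

By (6), $g_t\le C\beta$.

Each $Y_{kj}$ is a function of $(z_k,z_j)$ that is centered in each argument. Hence all terms of $W'=\sum_tB_t\varepsilon_t-\sum_{k<j}Y_{kj}$ are orthogonal, and

$$\sum_t\mathbb Eg_t^2\le2\|W'\|_2^2+C\beta^2.$$

The difference $W-W'=\sum_tB_t\tilde A_t(\Delta_{t-1}-J_{t-1})$ is a martingale with $L^2$ norm at most $C\beta$. Since $\|W\|_2^2=n$, we conclude that $\sum_t\mathbb Eg_t^2\le C$.

**Property (R2).** Resampling $z_k$ with $k<t$ leaves $R_t$ unchanged, while

$$\|\Delta_{t-1}-\Delta_{t-1}^{(k)}\|_p=\eta_k\|\Pi_{k,t-1}(\zeta_k-\zeta_k^{(k)})\|_p\le CK_{kt}.\tag{17}$$

Resampling $z_k$ with $k>t$ leaves $\zeta_t$ unchanged. For $j>k$ we have $\Pi_{t,j-1}=\Pi_{k,j-1}(I-\eta_kA_k)\Pi_{t,k-1}$, and therefore

$$R_t-R_t^{(k)}=\eta_t(B_k-R_k)(A_k-A_k^{(k)})\Pi_{t,k-1}.$$

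This has $L^p$ norm at most $C\beta K_{kt}$. Both differences are independent of $z_t$, so Hölder's inequality gives (R2). ∎

### C.3 Proof of Lemma B.4

Let $\ell=L(\kappa+N)$ with $L\ge1$. Until $L$ is chosen, the constants below do not depend on it.

Take a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that has compact support away from the origin and equals one when $\big||w|-\sqrt q\big|\le\sqrt q/2$. Define

$$F(w,\ell)=\chi(w)\frac w{|w|}\,\ell\arctan\frac{|w|-\sqrt q}\ell,\qquad\omega(w)=\frac{\chi(w)}{1+(|w|-\sqrt q)^2/\ell^2}.$$

Direct differentiation gives

$$|F|+|\operatorname{div}F-\omega|\le C\ell,\qquad|\nabla F|+|\partial_\ell F|\le C,\qquad|\nabla^2F|\le C(1+\omega/\ell).$$

Moreover $\omega(w+v)\le\omega(w)(1+|v|/\ell)^2+C|v|$. Since $\ell\ge\beta$, it follows that

$$|\nabla^2F(w+v,\ell)|\le C(1+\omega(w)/\ell)(1+|v|/\beta)^2.$$

The pair $(W-V_t,\ell^{(t)})$ does not depend on $z_t$. As in (9),

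$$\mathbb E[W\cdot F(W,\ell)]=\sum_t\mathbb E\big[U_t\cdot\big(F(W,\ell)-F(W-V_t,\ell^{(t)})\big)\big].$$

By Efron–Stein, $\|\ell\|_2\le CL\kappa$, so the left side is $O(L\kappa)$. Since $\sum_t\mathbb E|U_t|^2=n$, Cauchy–Schwarz shows that replacing each $\ell^{(t)}$ by $\ell$ changes the right side by at most $CL\kappa$. Taylor's formula in the first argument then gives

$$\mathbb E\omega(W)\le CL\kappa+C\,\mathbb E|\Psi_2-I|+C\,\mathbb E\big[\Psi'\,(1+\omega(W)/\ell)\big],$$

where $\Psi'=\sum_t|U_t||V_t|^2(1+|V_t|/\beta)^2$. By Lemmas B.2 and B.3, $\mathbb E\Psi'\le C\beta$ and $\|\Psi'-\mathbb E\Psi'\|_2\le C\beta^2$. Using (10), $\ell\ge L\beta$ and $\omega\le1$, we obtain

$$\mathbb E\omega(W)\le CL\kappa+\frac CL\,\mathbb E\omega(W).$$

A large constant $L$ gives $\mathbb E\omega(W)\le C\kappa$. If $\big||W|-\sqrt q\big|\le\ell\le\sqrt q/2$, then $\omega(W)\ge1/2$. By Markov's inequality, $\mathbb P(\ell>\sqrt q/2)\le C\kappa$. Together these prove the lemma. ∎
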